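# How Well Can Any Estimator Capture the Data Processing Inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foresti et al. argue that mutual information benchmarks all measure one thing: how closely an estimator follows the data processing inequality. We determine how many samples any statistic needs to do so, whatever it estimates. The statistic must be near 0 under independence, at least about 1 on every law that dominates a fixed noisy bit, and monotone under local processing, all at tolerance $\varepsilon$. For alphabets of sizes $m$ and $k$, with $k$ large, $2\le m\le k^{1-\gamma}$ and $k^{-\gamma/2}\le\varepsilon<1/2$, the answer is

$$
\frac{k}{\log k}\left[\Big(\frac{m\log^3k}{k}\Big)^{1/(2^{J+1}-1)}+(J-\log_2\log k)_+\right],\qquad J=\Big\lceil\frac1{2\varepsilon}\Big\rceil-1,
$$

up to constants depending only on $\gamma$ and the noisy bit. For fixed $m$, the exponent of $k$ climbs a staircase $2/3,\,6/7,\,14/15,\dots$ as $\varepsilon$ drops below $1/2,\,1/4,\,1/6,\dots$. At fixed tolerance, passing the tests is polynomially cheaper than estimating mutual information. For fixed $m$, this advantage ends at a tolerance of order $1/\log\log k$.

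## I. Introduction

Estimators of mutual information (MI) are usually judged on data whose dependence has been fixed in advance and then disguised or degraded. A good estimator should ignore the disguise and should not report an increase after the degradation. We ask how much of a failure on such tests is unavoidable.

### A. Background and Motivation

Foresti et al. [1] place synthetic benchmarks, same-class pairing [3] and self-consistency tests [2] in one framework, built on the data processing inequality (DPI). None of the estimator families they evaluate wins everywhere. They trace the failures to barriers such as large MI, high variance of the pointwise MI and numerical instability.

Lower bounds for MI estimation do not settle how well the DPI can be followed. A statistic can pass consistency tests by tracking any monotone measure of dependence, including one designed to be easy to estimate. A lower bound must therefore cover all such measures at once.

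### B. Our Contributions

**A lower bound for every statistic.** We build a chain of tests leading from independence to a noisy bit. Along it, changes that the sample cannot detect alternate with local processing. A chain with $J$ undetectable changes forces tolerance at least $1/(2J)$.

**A matching estimator.** We construct a dependence measure that is as easy to estimate as these chains allow. For $m\le k^{1-\gamma}$ and large $k$, the resulting sample complexities are as follows.

| Tolerance $\varepsilon$ | Samples, up to constants |
|---|---|
| $[1/4,\,1/2)$ | $k^{2/3}m^{1/3}$ |
| $[1/6,\,1/4)$ | $k^{6/7}m^{1/7}(\log k)^{-4/7}$ |
| $[1/8,\,1/6)$ | $k^{14/15}m^{1/15}(\log k)^{-4/5}$ |
| $\vdots$ | $\vdots$ |
| $[k^{-\gamma/2},\,1/(5\log_2\log k)]$ | $k/(\varepsilon\log k)$ |

> **Main Takeaway.** The cost of following the DPI is a step function of the tolerance. It starts at the cost of testing independence and, for fixed $m$, rises to the cost of estimating MI.

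Section II defines the tests and reviews earlier work. Section III describes the hard instances. Section IV gives the estimator and the main theorem, and Section V draws consequences. Technical proofs are in the Appendix.

## II. Background

### A. Theory

**Processing.** Let $\mathcal P$ be the set of laws of $(X,Y)$ on $[m]\times[k]$. Write $P\succeq Q$ if $Q$ arises from $P$ by passing $X$ and $Y$ through separate Markov kernels. Two laws are *equivalent* if each dominates the other. Smaller alphabets are embedded in $[m]\times[k]$.

**Reference law.** Fix $\rho\in(0,1)$, and let $R$ be the law of two fair signs with correlation $\rho$. This is the binary case of the symmetric noisy channel in [1], and it sets the unit of measurement. A *dependence measure* is a function $G:\mathcal P\to\mathbb R$ that is monotone for $\succeq$, vanishes on independent laws, and has $G(R)=1$. One example is $\mathsf I(P)/\mathsf I(R)$, where $\mathsf I$ is MI.

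**Tests.** Let $T$ be a real-valued, possibly randomized statistic, and let $T_P$ be its value on $n$ independent draws from $P$.

**Definition 2.1.** $T$ *passes at tolerance $\varepsilon$* if, for all $P,Q\in\mathcal P$, each of the following has probability at least $0.9$:

- **(T1)** $T_P\le\varepsilon$, when $P$ is independent;
- **(T2)** $T_P\ge1-\varepsilon$, when $P\succeq R$;
- **(T3)** $T_Q\le T_P+2\varepsilon$ for independent runs, when $P\succeq Q$.

Let $n^*(\varepsilon)$ be the least $n$ for which some statistic passes.

If $T$ estimates some dependence measure within $\varepsilon$ with probability $0.95$ under every law, then $T$ passes. Lower bounds on $n^*$ thus apply to all dependence measures.

### B. Existing Estimators and Lower Bounds

**Estimating a given functional.** McAllester and Stratos [4] limit distribution-free lower bounds on large MI. On $S$ symbols, the minimax squared error for entropy is of order $(S/(n\log S))^2+(\log^2S)/n$ when $n\gtrsim S/\log S$ [5], [6], [7]. We borrow moment matching from the latter works. Our estimator uses alternating weights in the spirit of smoothed Good–Toulmin estimators [8].

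**Testing.** At constant separation, testing independence takes order $k^{2/3}m^{1/3}$ samples [9], so the first row of our table is essentially known. Testing for zero MI is studied in [10]. Hiding light symbols among heavy ones goes back to [11]. Canonne et al. [12] determined the price of tolerance in total variation testing up to a logarithm. The square root in our Lemma 3.3 is the analogue of their trade-off.

**The DPI at finite sample size.** Song and Ermon [2] found empirically that common estimators violate it. In peer prediction it is required to hold exactly in expectation. Kong gives a determinant-based construction [13] and studies the limits of finite-sample dependence measures [14]. We know of no earlier determination of the sample complexity of the approximate requirement.

### C. Notation

Fix $\gamma\in(0,1)$ and assume $2\le m\le k^{1-\gamma}$. Constants $c,C$, those implicit in $\asymp$, and the threshold for "large $k$" depend only on $\rho$ and $\gamma$ unless stated otherwise. We take $k$ large and $k^{1/2}\le n\le k^{1+\gamma/2}$, and put

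$$
\ell=\log k,\qquad \theta=\frac{m\ell^3}{k},\qquad \lambda=\frac{k}{n\ell},\qquad \zeta=(\theta/\lambda)^{1/4}.
$$

Then $1/k\le\theta\le1$, and

$$
(\lambda\zeta)^4=\frac{mk^2}{n^3},\qquad \sqrt{m/n}\le\lambda\zeta^2,\qquad k^{-1/2}\le\zeta\le k^{-\gamma/12}. \tag{1}
$$

## III. Proposed Benchmarks

Let $\mathsf E_w$ be the *erasure law*: $X$ is a fair sign, and $Y$ equals $X$ with probability $w$ and $0$ otherwise. It is a one-sided relative of the rare event channel of [1]. The law $\mathsf E_0$ is independent, and $\mathsf E_{w'}\succeq\mathsf E_w$ for $w'\ge w$. Replacing erasures by fair signs shows that $\mathsf E_\rho\succeq R$.

Write $w\leadsto w'$, and call this a *jump*, if there are two priors on $\mathcal P$ such that:

- under the first, $P\preceq\mathsf E_w$ almost surely;
- under the second, $P\succeq\mathsf E_{w'}$ almost surely;
- the two mixture laws of $n$ samples are within $1/4$ in total variation.

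**Lemma 3.1 (Chains).** If $0=w_0\leadsto w_1\leadsto\dots\leadsto w_J=\rho$, then no statistic passes at a tolerance $\varepsilon<1/(2J)$.

*Proof.* Suppose $T$ passes at tolerance $\varepsilon$. We show by induction that

$$
\Pr\big(T_P>(2j+1)\varepsilon\big)\le1/3\quad\text{for all }P\preceq\mathsf E_{w_j}. \tag{2}
$$

For $j=0$ this follows from (T1). Assume (2) for some $j<J$. Under the second prior of the next jump, $T\le(2j+1)\varepsilon$ has probability at least $2/3-1/4=5/12$. The same then holds for some single law $P'\succeq\mathsf E_{w_{j+1}}$. For $Q\preceq\mathsf E_{w_{j+1}}$, (T3) gives

$$
\tfrac5{12}\Pr\big(T_Q>(2j+3)\varepsilon\big)\le0.1,
$$

which proves (2) for $j+1$.

At the last jump, $P'\succeq R$ and $\Pr(T_{P'}\le(2J-1)\varepsilon)\ge5/12$. By (T2), $(2J-1)\varepsilon\ge1-\varepsilon$. ∎

We obtain jumps by same-class sampling: each outcome of an erasure law is spread over its own set of symbols, with randomly chosen weights.

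**Lemma 3.2 (First jump).** If $n\le2k/\ell$ and $0<w\le\min\{\rho,\,c\lambda\zeta\}$, then $0\leadsto w$.

**Lemma 3.3 (Later jumps).** If $0<w<w'\le\rho$ and $w'-w\le c\min\{\lambda,\sqrt{\lambda w}\}$, then $w\leadsto w'$.

Both lemmas are proved in Appendix A. In the second, a little dependence carried by frequent symbols imitates much more dependence carried by rare ones. After a jump, processing can move the new dependence onto frequent symbols, ready for the next jump.

## IV. Sample Complexity

### A. A Matching Estimator

For $P\in\mathcal P$, define

$$
s(P)=\max_{f:[m]\to[-1,1]}\operatorname{Var}\big(\mathbb E[f(X)\mid Y]\big).
$$

This is monotone for $\succeq$. Processing $X$ replaces $f$ by another function with values in $[-1,1]$, and processing $Y$ applies a further conditional expectation. Moreover, $s$ vanishes on independent laws and $s(R)=\rho^2$.

The next result shows that, measured by $s$, no undetectable change is much larger than those of Section III.

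**Proposition 4.1.** There are a constant $a\ge1$ and a data-dependent set $\mathcal C\subset\mathcal P$ that contains the true law with probability at least $0.97$, such that for all $P,Q\in\mathcal C$:

1. if $s(P)=0$, then $s(Q)\le a\lambda\zeta$;
2. if $s(P)\le w$ and $w\ge\lambda\zeta$, then $s(Q)\le w+a\min\{\lambda,\sqrt{\lambda w}\}$.

The proof is in Appendix B. In the variable $x=w/\lambda$, both bounds follow the same recursion, which Appendix C solves.

**Lemma 4.2.** Fix $a>0$. Let $1/k\le x_1\le k^{-\gamma/13}$ and $x_{j+1}=x_j+a\min\{1,\sqrt{x_j}\}$. Then, for all $J\ge1$,

$$
x_J\asymp x_1^{2^{1-J}}+(J-\log_2\ell)_+,
$$

with constants that may also depend on $a$.

### B. Main Result

**Theorem 4.3.** Fix $\rho,\gamma\in(0,1)$. Let $k$ be large, $2\le m\le k^{1-\gamma}$ and $k^{-\gamma/2}\le\varepsilon<1/2$. Put

$$
J=\Big\lceil\frac1{2\varepsilon}\Big\rceil-1,\qquad q=2^{J+1}-1,\qquad D=(J-\log_2\ell)_+,\qquad N=\frac k\ell\big(\theta^{1/q}+D\big).
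$$

Then $cN\le n^*(\varepsilon)\le CN$. The upper bound is attained by a statistic that estimates a dependence measure within $\varepsilon$ with probability $0.97$ under every law. This measure depends on $m,k,\varepsilon,\rho,\gamma$.

*Proof.* Note that $1/(2J+2)\le\varepsilon<1/(2J)$. Also $k^{2/3}\le N\le2k^{1+\gamma/2}/\ell$, so any fixed multiple of $N$ lies in the standing range for $n$. If $x_1=a\zeta$, then (1) and Lemma 4.2 give

$$
\lambda x_J\asymp\big(\lambda\theta^{1/q}\big)^{q/(q+1)}+\lambda D,\qquad\text{where }\tfrac34\le\tfrac q{q+1}<1. \tag{3}
$$

**Lower bound.** A statistic may discard samples, so it suffices to rule out $n=\lfloor c_0N\rfloor$ for a small constant $c_0\le1/4$. Let $a$ be the smaller of the constants in Lemmas 3.2 and 3.3. Run the recursion and set $w_j=\min\{\rho,\lambda x_j\}$. Lemma 3.3 gives $w_j\leadsto w_{j+1}$ until $\rho$ is reached. We choose $x_1$ in two cases.

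*Case $D<1$.* If $D>0$, then $q>\ell$ and $\theta^{1/q}\ge1/e$. So whether or not $D=0$, we have $N\le4(k/\ell)\theta^{1/q}$, and hence $\lambda\theta^{1/q}\ge1/(4c_0)$. Take $x_1=a\zeta$. Since $n\le2k/\ell$, Lemma 3.2 gives $0\leadsto w_1$. By (3), $\lambda x_J\ge c(4c_0)^{-3/4}$.

*Case $D\ge1$.* Now $N\le2kD/\ell$, so $\lambda D\ge1/(2c_0)$. Take $x_1=1/k$. Then $nw_1\le1/\ell\le1/4$, so the point masses at $\mathsf E_0$ and $\mathsf E_{w_1}$ give $0\leadsto w_1$. By Lemma 4.2, $\lambda x_J\ge c/c_0$.

For small $c_0$, the chain reaches $\rho$ in at most $J$ jumps in both cases. Lemma 3.1 applies.

**Upper bound.** Take $n=\lceil C_0N\rceil$, the constant $a$ of Proposition 4.1, and $x_1=a\zeta$. Set $w_0=0$ and $w_j=\lambda x_j$. Both $\lambda\theta^{1/q}$ and $\lambda D$ are at most $1/C_0$. For large $C_0$, (3) therefore gives $w_J<\rho^2$. Hence

$$
G(P)=\frac{\#\{j\in\{0,\dots,J\}:s(P)>w_j\}}{J+1}
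$$

is a dependence measure.

For $P,Q\in\mathcal C$, Proposition 4.1 shows that $s(P)\le w_j$ implies $s(Q)\le w_{j+1}$. So $G$ varies by at most $1/(J+1)$ on $\mathcal C$. Let $T$ be the midpoint of its range there, or $0$ if $\mathcal C$ is empty. Whenever $\mathcal C$ contains the true law, the error is at most $1/(2J+2)\le\varepsilon$. ∎

## V. Discussion

### A. Fundamental Problems

**More data need not help.** Between two steps of the staircase, the optimal tolerance does not change.

> **Example 5.1.** Let $m=2$ and $n=\lfloor k^\alpha\rfloor$ for a fixed $\alpha\in(2/3,6/7)$. For all sufficiently large $k$, the smallest tolerance at which any statistic passes is exactly $1/4$. For $\alpha\in(6/7,14/15)$ it is exactly $1/6$. With $n=\lceil k/\log k\rceil$ it is $1/(2\log_2\log k+O(1))$.

**Consistency versus accuracy.** Let $n_{\mathsf I}(\varepsilon)$ be the number of samples needed to estimate $\mathsf I(P)/\mathsf I(R)$ within $\varepsilon$ with probability $0.95$, uniformly over $\mathcal P$.

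**Corollary 5.2.**

1. For fixed $\varepsilon<1/2$ and $m\le k^{1-\gamma}$, we have $n_{\mathsf I}(\varepsilon)/n^*(\varepsilon)\ge k^{\gamma/q-o(1)}$.
2. For fixed $m$, large $k$ and $k^{-1/4}\le\varepsilon\le1/(5\log_2\log k)$, we have $n^*(\varepsilon)\asymp n_{\mathsf I}(\varepsilon)\asymp k/(\varepsilon\log k)$, with constants depending on $\rho$ and $m$.

*Proof.* For part 1, fix $w\in(0,\rho)$ with $\mathsf I(\mathsf E_w)=w\log2<(1-2\varepsilon)\mathsf I(R)$. If $n=\lfloor c_\varepsilon k/\ell\rfloor$ with $c_\varepsilon$ small, Lemma 3.3 gives $w\leadsto\rho$. An accurate estimator would distinguish the two priors, so $n_{\mathsf I}>n$. For fixed $\varepsilon$ and large $k$ we have $D=0$, and Theorem 4.3 gives the ratio.

For part 2, apply Theorem 4.3 with $\gamma=1/2$. Here $D\asymp1/\varepsilon$, so $n_{\mathsf I}\ge n^*\asymp k/(\varepsilon\ell)$. Estimating the three entropies by [6] takes $O(k/(\varepsilon\ell)+\ell^2/\varepsilon^2)$ samples, and the first term dominates. ∎

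### B. Practical Observations

**The hard tests have simple dependence.** Every law in our lower bound is equivalent to an erasure law on a $2\times3$ alphabet. Its pointwise MI takes only the values $0$ and $\log2$, so neither large MI nor high variance plays a role. In the language of [1], the difficulty lies entirely in the marginals.

**Scope.** The tests are worst-case over $\mathcal P$ and supply ground truth only at independence and at $R$. We do not treat a noiseless reference ($\rho=1$), nearly equal alphabet sizes, or running time.

## VI. Conclusion

For polynomially unbalanced finite alphabets and tolerances down to $k^{-\gamma/2}$, we have determined up to constants the sample complexity of passing data processing tests calibrated on a noisy bit. Below that sample size, every statistic fails some test. At that sample size and a fixed tolerance, a statistic can pass even though MI cannot yet be estimated to the same accuracy.

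## Appendix

### A. Technical details for the jumps

**Blocks.** Let $r=\lfloor m/2\rfloor$ and $K=\lfloor k/2\rfloor-2$. We use symbols $X=(i,b)\in[r]\times\{\pm1\}$ and $Y=(y,b')\in[K+2]\times\{\pm1\}$, and call $y$ a *block*. Given signs $\sigma\in\{\pm1\}^r$, intensities $\mu_y\ge0$ and labels $\xi_y\in\{-1,0,1\}$, define

$$
M\big((i,b),(y,b')\big)=\frac{\mu_y}{4r}\,(1+\xi_y\sigma_i\,bb').
$$

A block is *erased* if $\xi_y=0$, and *informative* otherwise. Let $w$ be the informative share of the total intensity $\sum_y\mu_y$.

Under the normalized law, $(V,W)=(\sigma_ib,\xi_yb')$ has law $\mathsf E_w$. Conversely, the product form of $M$ lets us regenerate $X$ from $V$ and $Y$ from $W$ by separate kernels. So the normalized law is equivalent to $\mathsf E_w$.

**Poisson sampling.** Observe a Poisson process with intensity $M$. Block $y$ yields $\mathrm{Poi}(\mu_y)$ independent points. Each point reduces to $(i,z)$ with $z=bb'$, because $b$ is an independent fair sign. The index $i$ is uniform. The sign $z$ is fair and independent of $i$ in an erased block, and equals $\xi_y\sigma_i$ in an informative block.

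To prove $w\leadsto w'$, it suffices to give two random measures $M$ such that:

- their Poisson mixtures are within $0.1$ in total variation;
- with probability at least $0.95$, the first has total intensity at least $2n$ and informative share at most $w$;
- with probability at least $0.95$, the second has total intensity at least $2n$ and informative share at least $w'$.

Indeed, conditioning on these events adds at most $0.1$ to the distance. Under each conditioned prior, at least $n$ points are observed except with probability $2/n$. Choosing $n$ of them at random then gives an i.i.d. sample from the normalized law. The resulting distance is at most $0.2+4/n\le1/4$.

**Proof of Lemma 3.2.** Set $h=4n/K$ and $\mu=12nw/((1-\rho)K)$. Both are at most 1, since $n\le2k/\ell$. Choose $\sigma$ uniformly and give the last two blocks intensity zero.

Independently, each of the first $K$ blocks is *heavy* with probability $h$ and *light* otherwise. Heavy blocks are erased and have intensity 1. Light blocks have intensity $\mu$. They are erased under the first prior, and have independent fair labels $\pm1$ under the second.

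With probability tending to 1, the number of heavy blocks lies in $[2n,6n]$. The light blocks then have total intensity at least $K\mu/2=6nw/(1-\rho)$. So under the second prior the informative share is at least $w/(1-\rho+w)\ge w$. Under the first it is zero.

It remains to bound the distance. Let $\pi_t$ be the probability that a block yields $t$ points, and let $\beta_t$ be the conditional probability that it is then light. Given $\sigma$, the likelihood ratio of one block against the first mixture is

$$
1+\beta_t\sum_{\substack{\emptyset\ne S\subset[t]\\ |S|\text{ even}}}\ \prod_{j\in S}\sigma_{i_j}z_j.
$$

Put $u=\langle\sigma,\sigma'\rangle/r$. Under the first mixture, the product of the ratios for $\sigma$ and $\sigma'$ has mean

$$
1+\sum_{t\ge2}\pi_t\beta_t^2\sum_{j\ge2\text{ even}}\binom tj u^j
\;\le\;1+\frac{eu^2}{h}\sum_{t\ge2}\frac{(2\mu^2)^t}{t!}
\;\le\;1+\frac{12\mu^4u^2}{h}.
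$$

Here we used $\pi_t\beta_t\le\mu^t/t!$ and $\pi_t\ge h/(e\,t!)$.

Let $A=12K\mu^4/h$, so that $A\le Cw^4n^3/k^2$. For independent $\sigma,\sigma'$, the variable $u$ is an average of $r$ fair signs. The $\chi^2$ divergence between the mixtures therefore satisfies

$$
1+\chi^2\le\mathbb E\,e^{Au^2}\le(1-2A/r)^{-1/2}\qquad\text{if }2A<r.
$$

By (1), $A/r\le C\big(w/(\lambda\zeta)\big)^4$. Taking the constant in the lemma small makes the distance at most $0.1$. ∎

**Proof of Lemma 3.3.** Put $\Delta=w'-w$ and $u=\min\{w,\Delta\}$, so that $u\le1/2$. For $c\le1$, the hypothesis gives

$$
\Delta/\lambda\le c,\qquad \Delta^2/\lambda\le cu. \tag{4}
$$

Set

$$
L=\lceil2\log_2k\rceil,\qquad t_1=\frac L{4e},\qquad t_0=\frac{t_1}{L^2},\qquad x=\frac{64n\Delta}{(1-\rho)K}.
$$

By (4), $x/t_0\le C\Delta/\lambda\le1/3$ when $c$ is small.

*Step 1: matching moments from the second onwards.* Let $p$ be a polynomial of degree at most $L$. Since $0\le x\le t_0$, the extremal property of Chebyshev polynomials gives

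$$
|p(x)|\le\Big(\frac{L+1}{L-1}\Big)^L\max_{[t_0,t_1]}|p|\le9\max_{[t_0,t_1]}|p|.
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[t_0,t_1]$, of total variation norm at most 9, with $\int p\,d\omega=p(x)$ for all such $p$.

Let $\eta(dt)=(x/t)^2\omega(dt)$, which has norm at most 1. Define random variables $U$ and $U'$ with laws $\frac12\eta_+$ and $\frac12(\delta_x+\eta_-)$, each completed by an atom at zero. Then

$$
\mathbb EU^j=\mathbb EU'^j\quad(2\le j\le L),\qquad \mathbb EU\le\frac{9x^2}{2t_0},\qquad \Pr(U'=x)=\tfrac12.
$$

*Step 2: the priors.* Fix $\sigma$. The first $K$ blocks are independent. Each is erased with probability $1/2$, and otherwise has a fair label $\pm1$.

- Under the first prior, informative blocks draw their intensity from $U$, and erased blocks from $U'$.
- Under the second prior, $U$ and $U'$ exchange roles.

Under both priors, one further block is informative with intensity $4n(w-u)$, and one is erased with intensity $4n(1-w)$. The total intensity is thus at least $2n$.

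*Step 3: the distance.* Let $\alpha_t$ and $\alpha'_t$ be the probabilities that $\mathrm{Poi}(U)$ and $\mathrm{Poi}(U')$ equal $t$. Given that a block yields at most one point, its law is the same whether it is erased or has a fair label. The total variation distance for one block is therefore at most

$$
\sum_{t\ge2}|\alpha_t-\alpha'_t|
\le\sum_{j\ge2}\frac{2^j}{j!}\,\big|\mathbb EU^j-\mathbb EU'^j\big|
\le\sum_{j>L}\Big(\frac{2et_1}{j}\Big)^j\le2^{-L}\le k^{-2}.
$$

The first inequality comes from expanding $e^{-U}U^t/t!$ in powers of $U$. Over all blocks, the distance is at most $1/k$.

*Step 4: the informative shares.* By Markov's inequality and (4), with probability at least $0.99$ the blocks that draw from $U$ have total intensity at most

$$
225Kx^2/t_0\le Cn\Delta^2/\lambda\le4nu.
$$

With probability tending to 1, at least $K/8$ blocks draw the value $x$ from $U'$. Their total intensity is at least $8n\Delta/(1-\rho)$.

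On these events, the first prior has informative intensity at most $4nw$ and erased intensity at least $4n(1-w)$. Its informative share is at most $w$. Under the second prior, the erased share is at most

$$
\frac{1-w+u}{1+2\Delta/(1-\rho)}\le\frac{1-w'+2\Delta}{1+2\Delta/(1-w')}=1-w',
$$

because $u\le\Delta$ and $w'\le\rho$. ∎

### B. Technical details for the estimator

We prove Proposition 4.1. Write $\nu=\sqrt{m/n}$, $p_y=\Pr(Y=y)$ and $f_y=\mathbb E[f(X)\mid Y=y]$.

**Weights.** For an integer $L\ge0$, let

$$
h_L(j)=(-1)^j\binom{L+2}{j+2}\Big/\binom{L+2}{2},\qquad g_L(\mu)=1-\mathbb E\,h_L(\mathrm{Poi}(\mu)).
$$

Thus $h_L(0)=1$, and $h_L(j)=0$ for $j>L$. Kummer's transformation gives

$$
1-g_L(\mu)=e^{-\mu}\,{}_1F_1(-L;3;\mu)={}_1F_1(L+3;3;-\mu)=\mathbb E\,\Lambda(\mu\Gamma).
$$

Here $\Gamma$ has the Gamma law with shape $L+3$ and scale 1, and $\Lambda(z)={}_0F_1(;3;-z)=2\mathcal J_2(2\sqrt z)/z$, where $\mathcal J_2$ is the Bessel function. The last equality follows by comparing power series.

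Since $|\mathcal J_2|\le1$, we have $|\Lambda(z)|\le2/z$. Poisson's integral gives $\Lambda(z)=\mathbb E\cos(2\sqrt z\,B)$, where $B$ has density proportional to $(1-t^2)^{3/2}$ on $[-1,1]$. These two facts imply $c\min\{1,z\}\le1-\Lambda(z)\le2$. Using $\Pr(\Gamma\ge(L+3)/2)\ge c$ and $\mathbb E\,\Gamma^{-1}=1/(L+2)$, we obtain

$$
c\min\{1,(L+1)\mu\}\le g_L(\mu)\le2,\qquad \mu\,|1-g_L(\mu)|\le\frac2{L+2}. \tag{5}
$$

**A weighted version of $s$.** Define

$$
s_L(P)=\max_{f:[m]\to[-1,1]}\ \sum_yp_y\,g_L(np_y)\,(f_y-\mathbb Ef)^2.
$$

With $s=s(P)$, we claim that

$$
c\,s\min\Big\{1,\frac{(L+1)ns}{k}\Big\}\le s_L(P)\le2s,\qquad |s_L(P)-s|\le\frac{8k}{(L+2)n}. \tag{6}
$$

The two upper bounds follow from (5) and $(f_y-\mathbb Ef)^2\le4$. For the lower bound, take $f$ attaining $s$. Symbols with $p_y\le s/(8k)$ contribute at most $s/2$ to the variance. Applying (5) to the remaining symbols proves the claim.

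**Estimating $s_L$.** Let $n_y$ be the number of samples with $Y=y$. For $f,f':[m]\to\mathbb R$, put

$$
W_L(f,f')=\frac1n\sum_{y:\,n_y\ge2}\frac{1-h_L(n_y-1)}{n_y-1}\sum_{\substack{i\ne j\\ Y_i=Y_j=y}}f(X_i)f'(X_j).
$$

Suppose first that the sample size is $\mathrm{Poi}(n)$, with the prefactor $1/n$ unchanged. Because $h_L(0)=1$, the mean is then

$$
\overline W_L(f,f')=\frac1n\sum_y\mathbb E\big[n_y(1-h_L(n_y-1))\big]f_yf'_y=\sum_yp_y\,g_L(np_y)\,f_yf'_y.
$$

Now let $|f|,|f'|\le1$. Adding one observation affects a single summand of $nW_L$. The part without $h_L$ changes by at most 3. The part with $h_L$ is always bounded by $(L+1)2^{L+2}\le4^{L+1}$. So $nW_L$ changes by at most $C4^L$.

Since $\mathbb E|\mathrm{Poi}(n)-n|\le\sqrt n$, the mean at sample size exactly $n$ is within $C4^L/\sqrt n$ of $\overline W_L$. Apply McDiarmid's inequality and a union bound over the $4^m$ pairs of sign vectors. By bilinearity, with probability at least $0.99$,

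$$
|W_L(f,f')-\overline W_L(f,f')|\le C4^L\nu\qquad\text{for all }|f|,|f'|\le1.
$$

Likewise, with probability at least $0.99$, the empirical mean $\hat f$ of $f(X)$ is within $C\nu$ of $\mathbb Ef$ for all $|f|\le1$. On these events, $S_L=\max_{|f|\le1}W_L(f-\hat f,f-\hat f)$ satisfies

$$
|S_L-s_L(P)|\le C4^L\nu. \tag{7}
$$

**The confidence set.** Let $L_*=\lfloor(\gamma/12)\log_4k\rfloor$. Let $\mathcal C$ consist of all laws satisfying (7) for both $L=0$ and $L=L_*$. It contains the true law with probability at least $0.97$. We have $L_*+1\asymp\ell$, and (1) gives $4^{L_*}\nu\le\lambda\zeta\le\lambda$.

Take $P,Q\in\mathcal C$ and write $s'=s(Q)$. If $s(P)=0$, then (6) and (7) with $L=0$ give $s'\min\{1,ns'/k\}\le C\nu$. By (1),

$$
s'\le C\max\{\nu,\sqrt{\nu k/n}\}\le C\lambda\zeta.
$$

This proves part 1.

For part 2, let $s(P)\le w$ with $w\ge\lambda\zeta$, and use $L=L_*$. If $w\le\lambda$, the first pair of inequalities in (6), together with (7), gives $s'\min\{1,s'/\lambda\}\le Cw$. Hence $s'\le C\sqrt{\lambda w}$. If $w>\lambda$, the last inequality in (6), together with (7), gives $s'\le w+C\lambda$. ∎

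### C. Additional details

We prove Lemma 4.2. Let $z_j=x_1^{2^{1-j}}$, and let $j_*$ be the first index with $x_j>1$. For $j<j_*$ we have $a\sqrt{x_j}\le x_{j+1}\le(1+a)\sqrt{x_j}$. By induction,

$$
\min\{1,a\}^2\,z_j\le x_j\le(1+a)^2z_j\qquad(j\le j_*). \tag{8}
$$

At $j=j_*$, the upper bound and $x_1\le k^{-\gamma/13}$ give $j_*\ge\log_2\ell-C$. On the other hand, $x_1\ge1/k$ gives $z_j\ge e^{-2}$ for $j\ge\log_2\ell$. From that index on, each step adds at least a constant to $x_j$. Hence $j_*\le\log_2\ell+C$.

If $J\le j_*$, then $(J-\log_2\ell)_+$ is bounded, and it is nonzero only when $z_J\ge e^{-2}$. The claim then follows from (8). If $J>j_*$, then $z_J\asymp1$ and

$$
x_J=x_{j_*}+a(J-j_*)\asymp1+(J-\log_2\ell)_+.
$$

This proves the claim in both cases. ∎
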